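# Fundraising without Prior Knowledge: Minimax Optimal Campaigns for Non-Profit Organizations

Claude

*Autonomous unpublished manuscript*

A non-profit organization that runs $C$ recurring mail campaigns must learn which of its $D$ donors are worth contacting for each campaign. Wang, Peura, Mikolon and Wiesemann (2024) model donors through $K$ hidden types and bound the regret of an explore-then-exploit algorithm. Their algorithm needs the number, separation and relative sizes of the types, and their bound grows almost linearly in the horizon $T$. We show that, for all $D$, $C$, $T$ and $K\ge2$, the minimax regret per donor equals $\min\{C\sqrt T,\ C+\sqrt{CT\ln K}+C\sqrt{KT/D}\}$ up to universal constants. One algorithm attains this rate without any information about the types, and it tolerates donors who form types only approximately. A polynomial-time version loses at most a factor of order $\sqrt K$. Both versions also satisfy the earlier bound, up to a universal constant, on every instance to which it applies.

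*Key words:* non-profit organization, multi-armed bandit, clustering, minimax regret, model selection

## 1. Introduction

We determine how much revenue a non-profit organization (NPO) must forgo while it learns whom to ask for donations. Letters are costly, and a donor's interest in a campaign is revealed only by sending one. Campaigns typically recur once a year, so the NPO sees few responses from each donor. Donors are numerous, however, and many of them behave alike.

Wang et al. (2024) formalize this problem with hidden donor types. Their algorithm contacts everybody for a number of periods, clusters the donors, and commits to one mailing plan per cluster. Their main result, Theorem 2 of that paper, bounds its regret. The algorithm must be tuned with the number of types, the distance between them and the ratio of their sizes. The bound deteriorates if one type is rare or two types are close, and for a fixed donor pool it is almost linear in the horizon. Their Theorem 3 avoids the separation parameter, but it has rate $T^{2/3}$ and treats every type as effectively infinite.

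We consider two scenarios. In the first, the NPO knows the number of types and their separation. We show that replacing commitment by a stop-loss rule removes the almost linear term and all dependence on type sizes (Theorem 1).

In the second scenario, which is our main subject, the NPO knows only its mailing costs, the range of donations and the horizon. Our algorithm guesses an exploration budget, repeatedly audits its own estimates on fresh responses, and doubles the budget when an audit fails. With at most $K\ge 2$ types, its regret per donor is at most a universal constant times

$$\Psi(K)=\min\Big\{C\sqrt T,\ \ C+\sqrt{CT\ln K}+C\sqrt{KT/D}\Big\}\tag{1}$$

(Theorem 2). No policy has a smaller worst-case order, even if it knows $K$ and observes the donations that unsent letters would have produced (Theorem 3). The two bounds match without logarithmic factors in every parameter regime. The algorithm also exploits separation when it is present, which yields the earlier guarantee without the earlier inputs (Corollary 1).

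**Notation:** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Row $d$ of a matrix $x$ is $x_d$. We write $a\lesssim b$ if $a\le Ab$ for a constant $A$ that depends on no problem parameter.

## 2. Related Literature

Besides Wang et al. (2024), whose model we adopt, three lines of research bear on our results.

### 2.1. Bandits with Hidden Types

Maillard and Mannor (2014) study bandits whose users belong to latent classes. Pal et al. (2023) obtain square-root regret under incoherence and conditioning assumptions, and Lee et al. (2023) dispense with these assumptions. The sharpest result that we know is due to Lu and Zhang (2026). For $D$ users, $C$ arms, a known number $K$ of types and $n$ visits, they obtain total regret $\sqrt{K(D+C)n}$ up to logarithmic factors, which is optimal up to such factors.

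In these models, each visit selects one arm. An NPO instead makes a separate decision for every campaign, with feedback of the apple-tasting kind (Helmbold et al. 2000). As a result, the cost of identifying a donor scales with $\sqrt{\ln K}$ rather than $\sqrt K$. A logarithmic identification cost also arises in the noiseless recommendation model of Bresler and Karzand (2021).

### 2.2. Contextual Bandits and Model Selection

Our mailing rule is a form of inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020). We refit it in epochs, following Simchi-Levi and Xu (2022). If donor–campaign pairs are viewed as random contexts, a parameter count in their bound already gives the last two terms of (1) up to logarithmic factors. That route requires $K$ to be known and a clustering problem to be solved exactly.

Adapting to an unknown model class has a price in general (Marinov and Zimmert 2021). Krishnamurthy et al. (2024) reduce the price to logarithmic factors under a diminishing-returns assumption, which we do not make. Foster et al. (2019) move between nested linear classes using a test that needs fewer samples than estimation, and our audit rests on the same principle. Krishnamurthy et al. (2021) adapt to the misspecification of one fixed class. To our knowledge, the rate (1) up to constants, its attainment without knowing $K$, and our polynomial-time guarantees are new.

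### 2.3. Matrix Estimation

We use penalized least squares as in Barron (1991). Its error of order $D\ln K+KC$ is familiar from biclustering (Gao et al. 2016). The audit statistic adapts the risk estimates that underlie the confidence sets of Robins and van der Vaart (2006) and Carpentier et al. (2018).

## 3. Problem Definition

This section describes the model and the guarantee that we improve.

### 3.1. Campaign Problem and Performance Metric

We choose the currency unit so that donations lie in $[0,1]$. A letter of campaign $c\in[C]$ costs $e_c\in[0,1]$. There are $N=DC$ donor–campaign pairs $i=(d,c)$. A letter to pair $i$ in period $t$ yields a net donation $y_{it}\in I_c=[-e_c,1-e_c]$. These variables are independent, and their laws do not depend on $t$. Their means form a matrix $\mu$ in

$$\mathcal M=\{x\in\mathbb R^{D\times C}:x_{dc}\in I_c\text{ for all }d,c\}.$$

In each period, the NPO chooses actions $a_{it}\in\{0,1\}$ based on earlier periods, possibly at random. It observes $y_{it}$ when $a_{it}=1$. The regret per donor is

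$$R(T)=\frac1D\,\mathbb E\sum_{t\in[T]}\sum_i|\mu_i|\,\mathbb 1\big\{a_{it}\ne\mathbb 1\{\mu_i\ge0\}\big\}=\frac1D\Big(T\sum_i\mu_i^+-\mathbb E\sum_{t,i}a_{it}y_{it}\Big).$$

We use *total regret* for the same quantity without the factor $1/D$.

The *types* are the $K$ distinct rows of $\mu$. Donors of a type need to share only their means. The *separation* $\Delta$ is the least distance between two types, with $\Delta=\sqrt C$ if $K=1$. Let $\sigma^2=\max_d\sum_c\operatorname{var}(y_{dc1})$ and $v=\max_i\operatorname{var}(y_{i1})$, and define

$$\tau=\frac{288v}{\Delta^2}+\frac{84}{\Delta},\qquad M=\Big\lceil\max\Big\{\frac{144\sigma^2}{\Delta^2},\ \tau\ln\Big(3+\frac{3T}{\tau}\Big)\Big\}\Big\rceil.\tag{2}$$

We measure how well $k$ types approximate the donor pool by

$$\varepsilon_k=\min\big\{\|\nu-\mu\|_F/\sqrt D:\ \nu\in\mathcal M\text{ has at most }k\text{ distinct rows}\big\}.$$

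Thus $\varepsilon_k=0$ for $k\ge K$.

### 3.2. The Existing Guarantee

Let $K\ge2$, let $D_{\min}$ be the smallest type size, and let $\beta$ be the ratio of the largest type size to the smallest. Wang et al. (2024) use $\kappa=\beta(K-1)+1$ and a separability parameter $\phi$ given by

$$\frac1\phi=\max_{k\in[K]}\frac{36\sigma_k^2+2R_k\Delta}{\Delta^2}\ \ge\ \frac{36\sigma^2}{\Delta^2}+\frac{\sqrt C}{\Delta}.\tag{3}$$

Here $\sigma_k^2$ is the total variance of type $k$, and $R_k\in[\sqrt C/2,\sqrt C]$ is a range parameter. Put $\Lambda=\ln(2.4\kappa(C+1)T\phi)/\phi$. Their Theorem 2 assumes $D_{\min}\ge3$ and a lower bound on $T$ that implies $T\phi\ge3$. After some constant and logarithmic factors are dropped, their bound reads

$$B=C\Big(\Lambda+\sqrt{\frac{\kappa T\Lambda}{D_{\min}}}+\frac{T}{\sqrt{D_{\min}\Lambda}}\Big).\tag{4}$$

Their exact expression is at least $B/2$.

## 4. Campaigning with Known Type Separation

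We first suppose that $K$, $\Delta$, $\sigma^2$ and $v$ are known. Section 4.1 presents the algorithm, Section 4.2 bounds its regret, and Section 4.3 examines the tightness of the bound. Proofs are in Appendix A.

### 4.1. Campaign Algorithm

A *census* of length $U$ sends every campaign to every donor for $U$ periods and records each donor's average response $\bar y_d\in\mathbb R^C$.

The routine $\mathrm{Cluster}(k,\rho)$ is essentially the greedy rule of Wang et al. (2024). In each of $k$ steps, it selects the unassigned donor $d$ with the most unassigned neighbors, where $d'$ is a neighbor if $\|\bar y_{d'}-\bar y_d\|\le\rho$. Ties are broken by index. These neighbors, including $d$, form the next cluster, which is empty if no donor is left. At the end, unassigned donors join the last cluster and empty clusters are dropped.

**Algorithm 1** Clustering with a stop-loss rule

1. Run a census of length $M$, and let $P=\mathrm{Cluster}(K,\Delta/3)$.
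2. For each $S\in P$ and $c\in[C]$, send campaign $c$ to all donors in $S$ in every period. Stop permanently once the net revenue of these letters since the census is at most $-\frac14\sqrt{|S|T}$.

Stopping boundaries of this kind are classical (Vogel 1960).

### 4.2. Performance Analysis

The greedy rule needs no assumption on type sizes. We show this by a charging argument in the spirit of Charikar et al. (2001). Call a matrix *$P$-constant* if its rows agree within each part of $P$.

**Lemma 1.** *After a census of length $U\ge144\sigma^2/\Delta^2$, let $P=\mathrm{Cluster}(K,\Delta/3)$. There is a $P$-constant matrix $\nu\in\mathcal M$, determined by $\mu$ and the census, such that $\mathbb E|\{d:\nu_d\ne\mu_d\}|\le3D\exp(-U/\tau)$.*

**Theorem 1.** *For every instance and horizon, Algorithm 1 satisfies*

$$R(T)\le C(M+\tau+1)+\frac C4\sqrt{\frac{KT}{D}}.$$

*This remains true if $K$, $\sigma^2$ and $v$ are replaced throughout by upper bounds, and $\Delta$ by a positive lower bound.*

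### 4.3. Discussion

Unlike (4), this bound has no almost linear term and involves neither $\beta$ nor $D_{\min}$. The coefficient of $C\ln T$ also changes from $1/\phi$ to $\tau$. When variances are comparable across campaigns, this saves a factor of order between $\sqrt C$ and $C$. The two remaining forms of growth in $T$ are both necessary.

**Proposition 1.** *Let $K,C\ge2$, $0<\Delta\le1/4$ and $m=\min\{K,C\}-1$. Over instances with at most $K$ types and separation at least $\Delta$, the worst-case regret of every policy is*

*(i) at least $\dfrac{m}{88\Delta^2}\ln\Big(1+\dfrac{T\Delta^4}{m^2}\Big)$;*

*(ii) at least $\dfrac{C}{64}\sqrt{\dfrac{KT}{2D}}$, provided that $K\le\min\{D,2^{\lfloor C/2\rfloor}\}$.*

In this range $\tau\le93/\Delta^2$. Hence the coefficient of $\ln T$ in Theorem 1 has optimal worst-case order when $K\ge C$.

## 5. Campaigning with Unknown Type Structure

We now withdraw all knowledge of the types. Section 5.1 presents the algorithm, Section 5.2 states the main results, Section 5.3 outlines the analysis, and Section 5.4 discusses limitations. Proofs are in Appendix B.

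### 5.1. Campaign Algorithm

The algorithm works in *rounds*. A round starts with a *pilot* estimate $f\in\mathcal M$, an accuracy $\theta\in(0,1]$ and a batch length $n$. It has four steps.

**Mail.** In each period, draw independent Bernoulli variables $b_{it}$ with means

$$p_i=\frac{\theta}{\theta+|f_i|}.$$

Send a letter to pair $i$ if $b_{it}=1$ or $f_i\ge0$. Do this for four consecutive batches $\mathcal T_1,\dots,\mathcal T_4$ of $n$ periods each. For $x\in\mathcal M$, define

$$X^{(s)}_i(x)=\frac1{\sqrt{np_i}}\sum_{t\in\mathcal T_s}b_{it}(y_{it}-x_i).$$

**Fit.** For a partition $P$ of the donors and $S\in P$, let $w_{Sc}=n\sum_{d\in S}p_{dc}$. Let $\mathcal F_P$ be the finite set of $P$-constant matrices whose value on each cell $S\times\{c\}$ lies in the grid $I_c\cap w_{Sc}^{-1/2}\mathbb Z$.

Let $\mathcal L$ consist of the partition into singletons and the outputs of $\mathrm{Cluster}(k,\rho)$ on the latest census, for all $k\in[D]$ and $\rho\ge0$. An output changes only when $\rho$ reaches a pairwise distance, so $|\mathcal L|\le2D^3$. We use three families of candidate matrices $x$, each with a penalty $\pi$.

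- **(a)** For $P\in\mathcal L$, take every $x\in\mathcal F_P$, with $\pi=3C|P|+\ln(6D^3)$.
- **(b)** Group the donors into blocks according to their rows of $f$. For $r\in[C]$, replace each block of rows of $X^{(1)}(0)$ by its rank-$r$ truncated singular value decomposition. Divide entry $i=(d,c)$ by $\sqrt{np_i}$ and project it onto $I_c$. Take the resulting matrix, with $\pi=\ln(3C)$.
- **(c)** For every partition $P$, take every $x\in\mathcal F_P$, with $\pi=3C|P|+D\ln(2|P|)+\ln3$.

The *full* version uses all three families, and the *fast* version omits (c). The estimate $\hat f$ is a candidate that minimizes $L(x)+8\pi$, where

$$L(x)=\sum_{t\in\mathcal T_2}\sum_ib_{it}(y_{it}-x_i)^2.$$

**Audit.** The estimate passes if

$$\sum_iX_i^{(3)}(\hat f)\,X_i^{(4)}(\hat f)\le\Gamma,\qquad\text{where }\Gamma=nN\theta^2.$$

**Compress.** Let $g(u)=\operatorname{sign}(u)\sqrt{|u|}$, applied entrywise, and define

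$$H(x,x')=\|g(x)-g(x')\|_F^2.$$

For $k=1,2,\dots$, cluster the rows of $g(\hat f)$ with a constant-factor approximation algorithm for $k$-means (Lemma 10). Replace each row by its cluster average and apply $g^{-1}$, which gives a matrix $f'\in\mathcal M$. Return the first $f'$ with $H(f',\hat f)\le N\theta/8$. This happens at $k=D$ at the latest.

**Algorithm 2** Audited campaign algorithm (halts after $T$ periods)

1. Set the budget $U$ to $U_0=\lceil2\sqrt T/N^{1/4}\rceil$.
2. Start a *stage*: run a census of length $U$, and set $f^0=0$ and $J=\max\{0,\lceil\log_2(T/U)\rceil\}$. For $0\le j\le J$, set $\theta_j=2^{-j}$ and $n_j=\lceil3^{j-J}T\rceil$.
3. For $j=0,\dots,J-1$, run a round with $(f,\theta,n)=(f^j,\theta_j,n_j)$. If the audit fails, abort the stage, double $U$ and go to line 2. Otherwise, let $f^{j+1}$ be the compressed estimate.
4. Apply the mailing rule with $(f^J,\theta_J)$ for $n_J=T$ periods.

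**Proposition 2.** *The fast version uses a number of arithmetic operations and singular value decompositions that is polynomial in $D$, $C$ and $T$.*

### 5.2. Performance Analysis

Our main result holds without conditions on the instance or the horizon.

**Theorem 2.** *Both versions of Algorithm 2 satisfy $R(T)\lesssim C\sqrt T$. In addition:*

*(i) The full version satisfies*

$$R(T)\lesssim C+\min_{k\ge1}\Big\{\sqrt{CT\ln(2k)}+C\sqrt{kT/D}+\varepsilon_k\sqrt C\,T\Big\}.$$

*(ii) Both versions satisfy*

$$R(T)\lesssim C+\sqrt{KCT}+KC\sqrt{T/D}.$$

*(iii) Both versions satisfy*

$$R(T)\lesssim C\Big(M+\sqrt{KT/D}+\frac{\sqrt T}{(DC)^{1/4}}\Big).$$

*In particular, with at most $K\ge2$ types, the full version has $R(T)\lesssim\Psi(K)$ and the fast version has $R(T)\lesssim\sqrt K\,\Psi(K)$.*

**Theorem 3.** *Let $D,C,T\ge1$ and $K\ge2$. For every policy, there is an instance with at most $K$ types, costs $1/2$ and binary donations on which $R(T)\gtrsim\Psi(K)$. This holds even if the policy knows $K$ and observes every $y_{it}$ at the end of period $t$.*

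The terms of (1) have distinct origins. The term $C$ is the cost of the first, uninformed period. The term $\sqrt{CT\ln K}$ is the cost of placing donors into types, and it persists when the type distributions are known. The term $C\sqrt{KT/D}$ is the cost of learning the preferences of the types. It persists when memberships are known, but all donors share it. The cap $C\sqrt T$ is the cost of treating every donor separately.

Part (i) also covers pools in which no two donors are identical. There the algorithm performs as if it had been told the number of segments that best trades approximation against learning. Part (iii) shows that these worst-case guarantees do not sacrifice the instance-dependent bound (4).

**Corollary 1.** *Under the assumptions of Theorem 2 of Wang et al. (2024), Algorithm 1 and both versions of Algorithm 2 satisfy $R(T)\lesssim B$.*

### 5.3. Analysis Strategy

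The proof has two parts. Every stage is cheap relative to its budget, however poor the estimates are, and a stage with a sufficient budget is unlikely to be aborted.

We first study one round, conditionally on everything that precedes it. Define the weighted error

$$W(x)=n\sum_ip_i(x_i-\mu_i)^2.$$

Its weights change from round to round, whereas $H$ is a fixed measure that controls the regret. The next lemma connects the two.

**Lemma 2.** *(i) The expected total regret of the mailing rule is at most $2N\theta+2H(f,\mu)$ per period.*

*(ii) For all $x\in\mathcal M$ and $\lambda\ge4$,*

$$\frac{H(x,\mu)}{N\theta}\le2\lambda\frac{W(x)}{\Gamma}+\frac1\lambda\Big(4+8\,\frac{H(f,\mu)}{N\theta}\Big).$$

**Lemma 3.** *(i) Suppose that $P$ is offered in family (a) or (c) with penalty $\pi$. For every $P$-constant $\nu\in\mathcal M$, we have $\mathbb EW(\hat f)\lesssim n\|\nu-\mu\|_F^2+\pi$.*

*(ii) If $f$ has at most $K$ distinct rows and $\Gamma\ge D$, then $\mathbb EW(\hat f)\lesssim KD+K^2C$.*

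Part (ii) is the reason for compressing. Within a block, the probabilities $p_i$ depend only on the campaign, so rescaling bounds all variances by one without increasing the rank. Ordinary $k$-means keeps the number of blocks small because $H$ is Euclidean and $g(\mu)$ still has $K$ distinct rows.

**Lemma 4.** *Let $\Gamma\ge\sqrt N$, and condition also on the first two batches. Then $W(\hat f)\,\mathbb P[\text{pass}]\le10\Gamma$. If $W(\hat f)\le\Gamma/2$, then $\mathbb P[\text{fail}]\le8\sqrt N/\Gamma$.*

The audit therefore resolves errors of order $\sqrt{DC}$. Estimating even two types incurs a worst-case error of order $D+C$, which is at least as large. This is why not knowing $K$ costs only a constant factor.

To analyze stages, we extend the donation process beyond period $T$ and let the algorithm run until line 4 is complete. This can only increase the regret. Each stage uses fresh data.

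**Lemma 5.** *A stage with budget $U\ge U_0$ has expected total regret $\lesssim NU$.*

**Lemma 6.** *Let $u$ be any of*

$$\sqrt T,\qquad M+\sqrt{KT/D},\qquad\sqrt{KT/C}+K\sqrt{T/D},$$

*or, for the full version and any $k\ge1$, let $u=\sqrt{T\ln(2k)/C}+\sqrt{kT/D}+\varepsilon_kT/\sqrt C$. There is a universal constant $A$ such that a stage with $U\ge A(U_0+u)$ is aborted with probability at most $1/4$.*

Batch lengths triple while the accuracy halves. Since $2<3<4$, both the costs and the failure probabilities of the rounds sum geometrically, so no logarithm arises. Audibert and Bubeck (2009) use a similarly uneven allocation of confidence for ordinary bandits.

### 5.4. Discussion

The full version searches over all partitions and takes exponential time. The fast version is minimax optimal for every fixed $K$, but we do not know whether the optimal dependence on $K$ is attainable in polynomial time.

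Relative to Theorem 1, Theorem 2(iii) has the additional term $C\sqrt T/(DC)^{1/4}$. The other terms absorb it when $D\le K^2C$ or $DC\ge T^2$. The latter holds in the study of Wang et al. (2024), which has over 200,000 donors, 13 campaigns and at most 30 periods. We do not know whether the term is necessary in the remaining range.

Our results are theoretical. The constants in Theorem 2 are large and have not been optimized, so Corollary 1 compares orders of magnitude and makes no claim about empirical performance.

## Appendix A: Proofs of Results in Section 4

**Proof of Lemma 1.** Call donor $d$ *good* if $\|\bar y_d-\mu_d\|<\Delta/6$, and *bad* otherwise. The variable $Z=U\|\bar y_d-\mu_d\|$ is the supremum of $\sum_{c,t}u_c(y_{dct}-\mu_{dc})$ over a countable dense set of unit vectors $u$. Each such sum has variance at most $Uv$. With $s=U\Delta/12$, we have $\mathbb EZ\le\sigma\sqrt U\le s$. Lemma 8 gives

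$$\mathbb P[d\text{ is bad}]=\mathbb P[Z\ge2s]\le\exp\Big(-\frac{s^2}{2Uv+7s}\Big)=\exp(-U/\tau).$$

Let $b$ be the number of bad donors. It suffices to construct $\nu$ with at most $3b$ incorrect rows.

Consider the $K$ clusters before the leftover donors are added. Each has diameter at most $2\Delta/3$, so it contains good donors of at most one type. Call a cluster *primary* for a type if it is the first to contain a good donor of that type. Good donors of one type are mutual neighbors. Hence any cluster formed while all of them are unassigned has at least as many members as that type has good donors.

It follows that the good donors of a type outside its primary cluster, whom we call *stragglers*, are no more numerous than the bad donors inside that cluster. If the primary clusters contain $b_1$ bad donors in total, there are thus at most $b_1$ stragglers.

Non-primary clusters contain only bad donors and stragglers, so their total size is at most $(b-b_1)+b_1=b$. There are at least as many non-primary clusters as types without a primary cluster. The good donors of such a type remain unassigned throughout, so every cluster is at least as large as their number. These types therefore have at most $b$ good donors in total.

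Give each primary cluster the row of its type, and every other cluster an arbitrary row of $\mu$. A donor with an incorrect row is bad, a straggler, or a good donor of a type without a primary cluster. There are at most $3b$ such donors. The argument only needs $K$, $\sigma^2$ and $v$ to be upper bounds and $\Delta$ to be a lower bound. □

**Proof of Theorem 1.** The census costs at most $CM$ per donor, so assume that $T'=T-M>0$. Condition on the census, take $\nu$ from Lemma 1, and let $m_{Sc}$ be the average of $\mu_{dc}$ over $d\in S$. Since $\nu$ is $P$-constant,

$$\sum_{S,c}|S|m_{Sc}^+\ge\sum_i\mu_i\mathbb 1\{\nu_i\ge0\}\ge\sum_i\mu_i^+-C\,|\{d:\nu_d\ne\mu_d\}|.\tag{5}$$

By Lemma 1 and (2), the subtracted term has expectation at most $CD\tau/T$.

Fix a cell $S\times\{c\}$, and write $m=m_{Sc}$ and $a=\frac14\sqrt{|S|T}$. We claim that its expected revenue after the census is at least $T'|S|m^+-a-|S|$. For $m\le0$, this holds because the revenue never falls below $-a-|S|$.

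For $m>0$, let $Y_t$ be the revenue from $t$ periods of uninterrupted mailing. Hoeffding's lemma gives

$$\mathbb E\exp(-8mY_1)\le\exp\big(-8m^2|S|+(8m)^2|S|/8\big)=1.$$

Thus $\exp(-8mY_t)$ is a supermartingale, and the maximal inequality shows that mailing stops with probability at most $\exp(-8ma)$. The expected revenue equals $|S|m$ times the expected number of mailing periods. It therefore falls short of $T'|S|m$ by at most

$$T|S|m\exp(-8ma)=2a\cdot8ma\exp(-8ma)\le a.$$

This proves the claim.

Since $\sum_S\sqrt{|S|}\le\sqrt{KD}$, the losses $a+|S|$ sum to at most $C(\frac14\sqrt{KDT}+D)$ over all cells. Adding the census cost and $T'$ times the loss in (5), and dividing by $D$, completes the proof. □

**Proof of Proposition 1.** All costs are $1/2$ and all donations are binary. We use the facts listed at the start of Appendix C.

(i) Let $\delta=\Delta^2/m\le1/16$, and define types $0,\dots,m$. Every type donates to each of the campaigns $1,\dots,m$ with probability $1/4$, except that type $j\ge1$ donates to campaign $j$ with probability $1/4+\Delta$. For campaign $C$, the probability is $1/2-\delta$ for type 0 and $1/2+\delta$ for the others. All other probabilities are zero. Distinct types are at distance at least $\Delta$. Independently assign each donor type 0 with probability $1/2$, and otherwise a uniform type in $[m]$.

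Fix a donor. Given that she has type $j$, let $\mathbb P_j$ be the law of the other donors' types and the observed history, and let $\rho_j$ be her expected regret. Let $q_c$ be her expected number of letters of campaign $c$ under $\mathbb P_0$. Then $\rho_0\ge\frac14\sum_{j\le m}q_j+\delta q_C$. The divergence decomposition gives

$$\frac1m\sum_{j=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{16\delta}{3}\sum_{j=1}^mq_j+17\delta^2q_C\le22\delta\rho_0.$$

Apply the Bretagnolle–Huber inequality to the event that she receives campaign $C$ at least $T/2$ times. This yields $\rho_0+\rho_j\ge\frac{T\delta}4\exp(-\mathrm{KL}(\mathbb P_0\|\mathbb P_j))$. Her average regret $\bar\rho=\frac12(\rho_0+\frac1m\sum_{j\ge1}\rho_j)$ is at least $\rho_0/2$, so Jensen's inequality gives

$$\bar\rho\ge\frac{T\delta}{8}\exp(-44\delta\bar\rho).$$

With $z=44\delta\bar\rho$, we obtain $T\delta^2\le z\exp(z)\le\exp(2z)-1$. Hence $\bar\rho\ge\ln(1+T\delta^2)/(88\delta)$. This holds for every donor, so some assignment of types has at least this regret.

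(ii) Split the donors into $K$ groups of size at least $D/(2K)$. On the first $\lfloor C/2\rfloor$ campaigns, give the groups distinct deterministic donation patterns, so that the separation is at least 1. Apply Lemma 7 with one set for each group and each remaining campaign. □

## Appendix B: Proofs of Results in Section 5

### B.1. Proof of the Result in Section 5.1

**Proof of Proposition 2.** Every census and every round consumes a period, so there are at most $T$ of them. The list $\mathcal L$ requires at most $D^3$ calls of Cluster. For a fixed $P$, minimizing $L$ over $\mathcal F_P$ separates over cells. In each cell, a grid point nearest to the average of the responses with $b_{it}=1$ is optimal, and any grid point is optimal if there are no such responses. Family (b) requires at most $D$ singular value decompositions. Compression requires at most $D$ calls of the algorithm in Lemma 10. □

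### B.2. Proofs of Results in Section 5.3

**Proof of Lemma 2.** Put $h_i=(g(f_i)-g(\mu_i))^2$. Since $g(u)^2=|u|$,

$$|\mu_i|\le2|f_i|+2h_i\qquad\text{and}\qquad|f_i|\le2|\mu_i|+2h_i.\tag{6}$$

(i) If $\mathbb 1\{f_i\ge0\}\ne\mathbb 1\{\mu_i\ge0\}$, pair $i$ costs at most $|\mu_i|\le h_i$. Otherwise, it costs at most $p_i|\mu_i|\le2\theta+2h_i$, by (6) and $p_i|f_i|\le\theta$. Sum over $i$.

(ii) Put $s_i=|x_i|+|\mu_i|$ and $w_i=\theta+|f_i|=\theta/p_i$. Treating equal and opposite signs separately shows that

$$(g(x_i)-g(\mu_i))^2\le2s_i\qquad\text{and}\qquad s_i\,(g(x_i)-g(\mu_i))^2\le2(x_i-\mu_i)^2.$$

If $s_i\ge w_i/\lambda$, the second inequality bounds $(g(x_i)-g(\mu_i))^2$ by $2\lambda p_i(x_i-\mu_i)^2/\theta$. Otherwise, (6) gives $w_i\le\theta+2w_i/\lambda+2h_i$, and hence $w_i\le2\theta+4h_i$. The first inequality then gives the bound $(4\theta+8h_i)/\lambda$. Add the two bounds, sum over $i$ and divide by $N\theta$. □

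**Proof of Lemma 3.** Step 1 proves an oracle inequality. Steps 2 and 3 apply it to the two claims.

*Step 1.* Condition on the first batch, which fixes the candidates. If $x\in\mathcal F_P$ has value $z/\sqrt{w_{Sc}}$ on a cell, that cell contributes at least $(z-z_0)^2$ to $W(x)$. Here $z_0/\sqrt{w_{Sc}}$ is the $p$-weighted average of $\mu$ on the cell. Moreover,

$$\sum_{z\in\mathbb Z}\exp\big(-(z-z_0)^2/32\big)\le1+\sqrt{32\pi}\le\exp(3).$$

Thus $\sum_{x\in\mathcal F_P}\exp(-W(x)/32)\le\exp(3C|P|)$. There are at most $k^D$ partitions with $k$ parts, and $\sum_{k\le D}k^D(2k)^{-D}\le1$. Each of the three families therefore contributes at most $1/3$ to

$$\sum_{(x,\pi)}\exp\big(-\pi-W(x)/32\big)\le1.\tag{7}$$

Fix $x$, and let $\xi=b_{it}[(y_{it}-x_i)^2-(y_{it}-\mu_i)^2]$. Since $I_c$ has length one, we have $|\xi|\le1$, $\mathbb E\xi=p_i(x_i-\mu_i)^2$ and $\mathbb E\xi^2\le4\mathbb E\xi$. The inequality $\exp(-s)\le1-s+s^2$ for $|s|\le1$ gives $\mathbb E\exp(-\xi/8)\le\exp(-\mathbb E\xi/16)$. By independence,

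$$\mathbb E\exp\big(-[L(x)-L(\mu)]/8\big)\le\exp(-W(x)/16).$$

Together with (7), this gives

$$\mathbb E\sum_{(x,\pi)}\exp\Big(\frac{W(x)}{32}-\frac{L(x)-L(\mu)}8-\pi\Big)\le1.$$

Keep only the selected candidate $(\hat f,\hat\pi)$ and apply Jensen's inequality. This yields $\mathbb EW(\hat f)\le4\,\mathbb E[L(\hat f)-L(\mu)+8\hat\pi]$. The selected candidate minimizes $L+8\pi$, and $\mathbb E[L(x)-L(\mu)]=W(x)$. Consequently,

$$\mathbb E[W(\hat f)\mid\text{first batch}]\le\min_{(x,\pi)}\{4W(x)+32\pi\}.\tag{8}$$

*Step 2.* Round each cell value of $\nu$ toward zero onto its grid. Since $0\in I_c$, this gives an $x\in\mathcal F_P$ with $n\sum_ip_i(x_i-\nu_i)^2\le C|P|$. Hence $W(x)\le2n\|\nu-\mu\|_F^2+2C|P|$. Claim (i) follows from (8) and $\pi\ge C|P|$.

*Step 3.* Fix a block $S$, let $X$ be the corresponding rows of $X^{(1)}(0)$, and put $E=X-\mathbb EX$ and $m=|S|+C$. The matrix $\mathbb EX$ has entries $\sqrt{np_i}\mu_i$. Because $p_{dc}$ is constant over $d\in S$, it has at most $K$ distinct rows. Its rank is thus at most $r=\min\{K,C\}$.

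The rank-$r$ truncation $X_r$ therefore satisfies $\|X_r-X\|\le\|E\|$. Since $X_r-\mathbb EX$ has rank at most $2r$,

$$\|X_r-\mathbb EX\|_F^2\le8r\|E\|^2.\tag{9}$$

We next show that $\mathbb E\|E\|^2\lesssim m$. The assumption $\Gamma\ge D$ gives $(n\theta)^2\ge n\theta^2\ge1/C$, and $p_i\ge\theta/2$. Each $E_i$ is therefore a sum of independent centered terms bounded by $2/\sqrt{np_i}\le3m^{1/4}$, with total variance at most one. Bernstein's inequality yields

$$\mathbb P[|E_i|>s]\le2\exp\big(-s/(4m^{1/4})\big)\qquad\text{for }s\ge1.$$

Integrating this tail gives

$$\mathbb E\big[E_i^2\,\mathbb 1\{|E_i|>m^{1/3}\}\big]\lesssim m^{2/3}\exp(-m^{1/12}/4)\lesssim m^{-2}.$$

Let $E_i'$ be $E_i\mathbb 1\{|E_i|\le m^{1/3}\}$ minus its mean. The last display implies $\mathbb E\|E-E'\|_F^2\lesssim1$. Lemma 9 gives $\mathbb E\|E'\|^2\lesssim m+m^{2/3}\ln m\lesssim m$. Hence $\mathbb E\|E\|^2\lesssim m$.

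Projection onto $I_c$ does not increase any entrywise error. Summing (9) over the at most $K$ blocks shows that the rank-$r$ candidate $x$ in family (b) has $\mathbb EW(x)\lesssim K(D+KC)$. Claim (ii) follows from (8) and $\ln(3C)\lesssim C$. □

**Proof of Lemma 4.** Write $W=W(\hat f)$. The $2N$ variables $X_i^{(3)}(\hat f)$ and $X_i^{(4)}(\hat f)$ are independent. They have means $m_i=\sqrt{np_i}(\mu_i-\hat f_i)$ and variances at most one. The audit statistic thus has mean $W$ and variance at most

$$\sum_i\big[(1+m_i^2)^2-m_i^4\big]=N+2W.$$

The first claim is trivial for $W\le2\Gamma$. For $W>2\Gamma$, Chebyshev's inequality gives

$$W\,\mathbb P[\text{pass}]\le4N/W+8\le10\Gamma.$$

For $W\le\Gamma/2$, it gives $\mathbb P[\text{fail}]\le4(N+\Gamma)/\Gamma^2\le8\sqrt N/\Gamma$. □

**Proof of Lemma 5.** Let $\Gamma_j=n_jN\theta_j^2$. If $J\ge1$, then $2^J<2T/U$, so that

$$\Gamma_j\ge NT4^{-J}(4/3)^{J-j}\ge\frac{NU^2}{4T}(4/3)^{J-j}\ge\sqrt N\qquad(0\le j<J).\tag{10}$$

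Lemma 4 therefore applies in every round. For all $J\ge0$, we have $2^J\ge T/U$, and hence

$$\sum_{j=0}^Jn_j\theta_j\le2+T2^{-J}\sum_{j=0}^J(2/3)^{J-j}\le2+3U.\tag{11}$$

If round $j$ passes with estimate $\hat f$, the triangle inequality gives $H(f^{j+1},\mu)\le2H(\hat f,\mu)+N\theta_j/4$. Equivalently,

$$\frac{H(f^{j+1},\mu)}{N\theta_{j+1}}\le4\,\frac{H(\hat f,\mu)}{N\theta_j}+\frac12.\tag{12}$$

Let $z_j=\mathbb E[H(f^j,\mu)\,\mathbb 1\{\text{rounds }0,\dots,j-1\text{ pass}\}]/(N\theta_j)$, so that $z_0\le1$. Combining (12), Lemma 2(ii) with $\lambda=64$, and Lemma 4 gives

$$z_{j+1}\le4\Big(1280+\frac{4+8z_j}{64}\Big)+\frac12\le5121+\frac{z_j}2.$$

Hence $z_j\le10242$ for all $j\le J$. By Lemma 2(i) and (11), the expected total regret of the stage is at most

$$NU+\sum_{j=0}^J8n_jN\theta_j(1+z_j)\lesssim NU.\qquad\square$$

**Proof of Lemma 6.** A stage with $J=0$ is never aborted, so let $J\ge1$. With $\alpha$ from Lemma 10, put $\lambda=192\alpha$ and $\eta=1/(32\alpha\lambda)$. Let $W_j$ be the value of $W(\hat f)$ in round $j$. Call the round *successful* if $W_j\le\eta\Gamma_j$ and the audit passes. Let $\mathcal E_j$ be the event that rounds $0,\dots,j-1$ are all successful.

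*Step 1.* We show that, on $\mathcal E_j$, the pilot $f^j$ has at most $K$ distinct rows and $H(f^j,\mu)\le N\theta_j$. This is clear for $j=0$. If it holds for $j$ and round $j$ is successful, Lemma 2(ii) gives

$$\frac{H(\hat f,\mu)}{N\theta_j}\le2\lambda\eta+\frac{12}\lambda=\frac1{8\alpha}.$$

Since $g(\mu)$ has $K$ distinct rows, the optimal $K$-means cost of $g(\hat f)$ is at most $N\theta_j/(8\alpha)$. Compression therefore stops at some $k\le K$. Inequality (12) completes the induction.

*Step 2.* Suppose that numbers $h,\delta\ge0$ satisfy

$$\mathbb E\big[W_j\mathbb 1\{\mathcal E_j\}\big]\lesssim h+\sqrt N+n_jN\delta^2\qquad\text{for all }j<J.\tag{13}$$

By Markov's inequality and Lemma 4, round $j$ is the first unsuccessful round with probability $\lesssim(h+\sqrt N)/\Gamma_j+4^j\delta^2$. By (10), $\sum_{j<J}1/\Gamma_j\le12T/(NU^2)$. Also, $\sum_{j<J}4^j\le4T^2/(3U^2)$. Therefore

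$$\mathbb P[\text{abort}]\lesssim\frac{U_0^2+Th/N+T^2\delta^2}{U^2}.$$

The lemma follows for a sufficiently large $A\ge2$ once we verify (13) with $\sqrt{Th/N}+T\delta\le u$.

*Step 3.* We treat the four values of $u$ in turn.

- For $u=\sqrt T$, apply Lemma 3(i) to the partition into singletons and $\nu=\mu$. This gives $h=N$ and $\delta=0$.
- For $u=M+\sqrt{KT/D}$, apply Lemma 3(i) to $\mathrm{Cluster}(K,\Delta/3)\in\mathcal L$ and the matrix $\nu$ from Lemma 1. Since $U\ge2M$, we have $\mathbb E\|\nu-\mu\|_F^2\le3N\exp(-2M/\tau)\le N(\tau/T)^2$. As $\ln(6D^3)\lesssim\sqrt N$, we may take $h=KC$ and $\delta=\tau/T\le M/T$.
- For $u=\sqrt{KT/C}+K\sqrt{T/D}$, we have $U\ge2\sqrt{T/C}$, so (10) gives $\Gamma_j\ge D$. By Step 1, Lemma 3(ii) applies on $\mathcal E_j$. This gives $h=KD+K^2C$ and $\delta=0$.
- For the last value, apply Lemma 3(i) to a matrix $\nu$ attaining $\varepsilon_k$ and its partition in family (c). This gives $h=D\ln(2k)+kC$ and $\delta=\varepsilon_k/\sqrt C$. □

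### B.3. Proofs of Results in Section 5.2

**Proof of Theorem 2.** Fix $u$ as in Lemma 6, and let $\bar U=A(U_0+u)$. The possible budgets $2^sU_0$ below $\bar U$ sum to at most $2\bar U$. The first budget that is at least $\bar U$ is at most $2\bar U$. From then on, each stage is followed by another with conditional probability at most $1/4$. Lemma 5 gives

$$R(T)\lesssim\frac ND\Big(2\bar U+2\bar U\sum_{s\ge0}2^s4^{-s}\Big)\lesssim C\Big(1+\frac{\sqrt T}{N^{1/4}}+u\Big).$$

The first two values of $u$ give the bound $C\sqrt T$ and part (iii). The other two give parts (ii) and (i), because

$$\frac{C\sqrt T}{N^{1/4}}=\Big(\sqrt{CT}\cdot C\sqrt{T/D}\Big)^{1/2}\le\sqrt{CT}+C\sqrt{T/D}.$$

The final assertion follows from these bounds with $k=K$, for which $\varepsilon_k=0$. □

**Proof of Theorem 3.** We combine three constructions, each valid under full observation.

First, let all donations be zero or let all donations be one. First-period decisions have the same law in both instances, so one of them has regret at least $C/4$.

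Second, let $l=\min\{C,\lfloor\log_2K\rfloor\}$, and split the campaigns into $l$ groups of size at least $C/(2l)$. Apply Lemma 7 with one set for each donor and each group. There are at most $2^l\le K$ types, and some instance has regret at least $\frac1{32}\sqrt{lCT/2}$.

Third, let $k=\min\{K,D\}$, and split the donors into $k$ groups of size at least $D/(2k)$. Apply Lemma 7 with one set for each group and each campaign. There are at most $k$ types, and some instance has regret at least $\frac C{32}\sqrt{kT/(2D)}$.

If $l=C$ or $k=D$, one of these bounds has order $C\sqrt T$. Otherwise, $l\ge\frac12\ln K$ and $k=K$. The largest of the three bounds is then at least their average, which has order $C+\sqrt{CT\ln K}+C\sqrt{KT/D}$. □

**Proof of Corollary 1.** By (3) and $\Delta\le\sqrt C$, we have $\phi\le1$, $\tau\le84/\phi$ and $144\sigma^2/\Delta^2\le4/\phi$. Since $T\phi\ge3$, we also have $\Lambda\ge\ln(3+T\phi)/\phi\ge1/\phi\ge1$. The function $s\mapsto s\ln(3+3T/s)$ is increasing, so (2) gives $\tau\le M\le85\Lambda$. Moreover,

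$$\sqrt{\frac{KT}D}\le\sqrt{\frac T{D_{\min}}}\le\frac BC,\qquad\frac{\sqrt T}{N^{1/4}}\le\Big(\Lambda\cdot\frac T{\sqrt{D_{\min}\Lambda}}\Big)^{1/2}\le\frac BC.$$

Substitute these bounds into Theorem 1 and Theorem 2(iii). □

## Appendix C: Auxiliary Results

We use three standard facts about the Kullback–Leibler divergence (Lattimore and Szepesvári 2020, Chapters 14 and 15).

- The divergence from Bernoulli$(p)$ to Bernoulli$(q)$ is at most $(p-q)^2/(q(1-q))$.
- The divergence between two laws of a bandit history is the sum of the arms' divergences, weighted by the expected numbers of observations under the first law.
- The Bretagnolle–Huber inequality states that $\mathbb P[\mathcal A]+\mathbb Q[\mathcal A^c]\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb Q))$ for every event $\mathcal A$.

The next lemma is an instance of Assouad's method.

**Lemma 7.** *Let all costs be $1/2$, and let $G_1,G_2,\dots$ be disjoint nonempty sets of pairs. Given signs $\omega_l\in\{-1,1\}$, let the pairs in $G_l$ have Bernoulli donations with mean $1/2+\omega_l\delta_l$, where $\delta_l=1/(8\sqrt{|G_l|T})$. Fix the laws of all other pairs. For every policy, even with full observation, some choice of signs gives $R(T)\ge\frac1{32D}\sum_l\sqrt{|G_l|T}$.*

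**Proof of Lemma 7.** Draw the signs independently and uniformly, and condition on all except $\omega_l$. The two possible laws of all donations have divergence at most $16|G_l|T\delta_l^2/(1-4\delta_l^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each decision on $G_l$ is thus wrong with average probability at least $1/4$. The set contributes at least $|G_l|T\delta_l/4=\sqrt{|G_l|T}/32$ to the average total regret. Sum over $l$. □

The remaining results are taken from the literature.

**Lemma 8 (Klein and Rio 2005, Theorem 1.1).** *Let $\xi_1,\dots,\xi_n$ be independent. Let $\mathcal S$ be a countable family of tuples $(\psi_1,\dots,\psi_n)$ of $[-1,1]$-valued measurable functions with $\mathbb E\psi_l(\xi_l)=0$. Put $Z=\sup_{\mathcal S}\sum_l\psi_l(\xi_l)$ and $V=\sup_{\mathcal S}\operatorname{var}(\sum_l\psi_l(\xi_l))$. For $s>0$,*

$$\mathbb P[Z\ge\mathbb EZ+s]\le\exp\Big(-\frac{s^2}{2V+4\mathbb EZ+3s}\Big).$$

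**Lemma 9 (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).** *Let $E$ be an $m_1\times m_2$ matrix with independent centered entries of variance at most one and magnitude at most $b$. Put $m=m_1+m_2$. For a universal constant $A$ and all $s\ge0$,*

$$\mathbb P\big[\|E\|\ge A\sqrt m+s\big]\le m\exp\big(-s^2/(Ab^2)\big).$$

*Integrating this tail gives $\mathbb E\|E\|^2\lesssim m+b^2\ln m$.*

**Lemma 10 (Jain and Vazirani 2001).** *There are a universal constant $\alpha\ge1$ and a polynomial-time algorithm with the following property. Given finitely many Euclidean points and an integer $k\ge1$, it returns a partition into at most $k$ clusters whose sum of squared distances to the cluster averages is at most $\alpha$ times the minimum possible.*
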